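# The optimal trade-off between storage and refinement steps for fixed-point linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative refinement with factors stored to $p$ bits per entry reaches $B$-bit accuracy in about $B/p$ steps when the matrix is well conditioned. The known guarantees deteriorate with the condition number, with or without acceleration. We show that this dependence can be removed, and that the count $B/p$ is optimal up to a constant factor.

Let $A$ be any nonzero $n\times n$ matrix with $B$-bit integer entries, singular or not, whose products with $B$-bit integer vectors are accumulated exactly. Assume that $n$ is large, $B\ge 40\log_2 n$ and $CB/n\le p\le B$, where $C$ is an absolute constant. We construct in polynomial time a table of $pn^2$ bits with which every system $Ax=b$ is solved to normwise backward error $2^{-B}$ using $O(B/p)$ such products. Conversely, any method with a table of this size needs $\Omega(B/p)-1$ such products, even on matrices of condition number at most $20n^3$. The constants are large, and the results concern complexity rather than practical performance.

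**Key words.** Iterative refinement, mixed precision, backward error, $p$-adic lifting, time–space trade-off, lower bounds.

**AMS subject classifications.** 65F05, 65F10, 65G50, 68Q17

## 1. Introduction

A mixed precision solver keeps a short description of $A^{-1}$, usually a low precision factorization, and recovers full accuracy from residuals computed with $A$ itself. Arioli and Scott [2] point out that the number of refinement steps can then be prohibitive, particularly when reading the factors is the bottleneck. Chebyshev acceleration saves many of these steps. Even so, on three of their test matrices, 200 accelerated steps leave the backward error above $10^{-12}$.

The obstacle is the condition number $\kappa$. Apart from factors depending on the dimension, the standard analysis guarantees a gain of $p-\log_2\kappa$ bits per step from $p$-bit factors, and nothing when $\kappa>2^p$. Krylov acceleration widens the admissible range of $\kappa$ [1, 4, 5], but those analyses give no useful worst-case bound on the number of inner iterations. Adaptive precision factorizations [13, 14] save storage by exploiting the particular matrix; see [3] for a survey of mixed precision methods. We ask how many steps are necessary if both the stored data and the iteration may be chosen freely. For fixed-point matrices we answer this up to a constant factor, and the answer does not involve $\kappa$.

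The algorithm draws on several earlier ideas. It refines from the least significant digit, as in Dixon's $p$-adic lifting [7]. From Kelner [12] we take the idea that lifting can deliver an approximate real solution, and that the permitted error can be used to avoid a modular inverse. His method has no table, and its cost corresponds to about $n$ products. Our table holds checkpoints along a long lifting sequence, in the manner of Hellman's time–memory trade-off [9]. The checkpoints are related to the high-order residues of Storjohann [18].

Over finite fields, block projections represent an inverse by $O(n^2/m)$ numbers and $O(m)$ products [8]. The real version of Peng and Vempala [15] uses a precision proportional to $m$, which cancels the saving in storage. Our lower bound follows the pattern of Yao's argument for inverting permutations [19]. Lower bounds for linear systems without a table are given in [6].

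The rest of this section sets out the model and the results. Section 2 describes the algorithm and Section 3 analyses it. Section 4 constructs the perturbation of $A$ on which it relies. Section 5 proves the lower bound, and Section 6 contains some closing comments. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and all unspecified constants are absolute.

Let $\mathcal A(n,B)$ be the set of nonzero $n\times n$ integer matrices with entries of modulus at most $2^B$. For $b\ne0$, the normwise backward error of $x$ is

$$\eta(x)=\frac{\|b-Ax\|}{\|A\|\,\|x\|+\|b\|}.$$

A *product of width $W$* is the exact evaluation of $A\xi$ for an integer vector $\xi$ with entries of modulus at most $2^W$.

A *scheme* consists of an encoder and a solver. The encoder sees $A$, but not $b$, and writes a table of at most $S$ bits. The solver sees the table and $b$, requests at most $k$ products, chosen adaptively, and returns $x$. It has no other access to $A$, and its remaining computations are unrestricted. Iterative refinement and its Chebyshev and Krylov accelerations are schemes, provided that the vectors multiplied by $A$ are held to $W$ bits and the products are accumulated exactly. Their table is the factorization.

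**THEOREM 1.1.** *There is a constant $C_0$ with the following property. Let $0<\varepsilon<1$ and $1\le m\le n$, and put $w=\lceil\log_2(C_0n2^B/\varepsilon)\rceil$. For every $A\in\mathcal A(n,B)$, a table of $O(n^2w/m)$ bits can be computed deterministically in time polynomial in $n$ and $w$. Given this table and any nonzero $b\in\mathbb R^n$, Algorithm 2.2 returns $x$ with $\eta(x)\le\varepsilon$. It uses $2m+10$ products of width $w$ and $O(n^2)$ further operations on $w$-bit words.*

**THEOREM 1.2.** *Let $n$ be sufficiently large, $W\ge B\ge40\log_2n$ and $(k+1)W\le nB/36$. Consider a scheme, possibly randomized, with a table of $S$ bits and $k$ products of width $W$. Suppose that it achieves $\eta(x)\le2^{-B}$ with probability at least $2/3$, for every $A\in\mathcal A(n,B)$ with $\kappa(A)\le20n^3$ and every coordinate vector $b$. Then*

$$S\ge\frac{n^2B^2}{1600\,(k+1)\,W}.$$

**COROLLARY 1.3.** *There is a constant $C_1$ with the following property. Let $n$ be sufficiently large, $B\ge40\log_2n$ and $C_1B/n\le p\le B$. Let $k^*$ be the least number of products of width $B$ with which a scheme with $pn^2$ bits achieves $\eta(x)\le2^{-B}$ for all $A\in\mathcal A(n,B)$ and all $b\neq0$. Then*

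$$k^*+1=\Theta(B/p).$$

*Proof.* Apply Theorem 1.1 with $\varepsilon=2^{-B}$ and $m=\lceil C_1B/p\rceil\le n$. Then $w\le3B$, so the table fits if $C_1$ is large, and each product splits into three of width $B$. Conversely, either $k^*+1>n/36\ge B/(36p)$, or Theorem 1.2 applies with $W=B$ and gives $k^*+1\ge B/(1600p)$. ∎

For a real matrix available only as a black box, we obtain the square of this bound.

**COROLLARY 1.4.** *There is a constant $C_2$ with the following property. Let $n\ge2$, $0<\varepsilon<1$ and $p\ge C_2\log_2n$. Let $A$ be a real matrix, scaled so that $1\le\|A\|\le1/\varepsilon$, whose products with real vectors are returned exactly. Then a table of $pn^2$ bits and $O\big((1+p^{-1}\log(n/\varepsilon))^2\big)$ products suffice to achieve $\eta(x)\le\varepsilon$ for every $b\ne0$.*

**REMARK 1.** Theorem 1.1 also controls the forward error. If $\kappa(A)\le2^B$, then $\varepsilon=2^{-2B-2}$ gives a relative forward error of at most $2^{-B}$, at the same asymptotic cost as $\varepsilon=2^{-B}$.

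**REMARK 2.** A floating-point matrix can be rounded to $B$-bit fixed point relative to its largest entry, at the price of a relative perturbation of order $n2^{-B}$. Theorem 1.1 then applies, provided that products are taken with the rounded matrix.

## 2. Refinement from the last digit

Let $t=2^w$, where $C_0\ge16$. In particular, $t\ge16n2^B/\varepsilon$. The algorithm works with a perturbed multiple of $A$, supplied by the following result, which is proved in Section 4.

**PROPOSITION 2.1.** *If $C_0$ is large enough, one can compute in polynomial time an integer matrix $E$ with $\sum_{i,j}|e_{ij}|\le3n$, and a diagonal integer matrix $D$ with entries in $[0,t^4]$, such that*

$$K=t^9A+t^8E+tD+I \tag{2.1}$$

*has the following properties:*

1. $\|K\|\le t^{10}$ *and* $\|K^{-1}\|\le t^{-6}$;
2. *the Smith normal form of $K$ is $\operatorname{diag}(1,\dots,1,\Delta)$, where $\Delta=|\det K|\le t^{10n}$.*

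A product with $K$ costs one product with $A$. Since $K\equiv I\pmod t$, the identity matrix is an exact inverse of $K$ in the last base-$t$ digit. This gives a refinement procedure that gains one digit per step, whatever the conditioning.

**ALGORITHM 2.1.** *A sweep of length $\ell$ on an integer vector $f$.*

> Set $r^{(0)}=f$.
>
> **for** $i=0,\dots,\ell-1$ **do**
>
> $\qquad\xi^{(i)}=r^{(i)}\bmod t$, with entries in $\{0,\dots,t-1\}$;
>
> $\qquad r^{(i+1)}=(r^{(i)}-K\xi^{(i)})/t$.
>
> **end for**
>
> Return $\xi=\sum_{i<\ell}t^i\xi^{(i)}$.

Each division is exact, and by induction

$$f=K\xi+t^\ell r^{(\ell)}. \tag{2.2}$$

Since $\det K$ is odd, it follows that

$$\xi\equiv K^{-1}f\pmod{t^\ell}\qquad\text{whenever }K^{-1}f\text{ is an integer vector}. \tag{2.3}$$

When $K^{-1}f$ is not an integer vector, $\xi$ need not approximate it. We therefore multiply $f$ by a large number and then change it by a relatively small amount, so that the solution becomes integral. The table tells us which change to make.

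Write $K=X\operatorname{diag}(1,\dots,1,\Delta)\,Y$ with $X$ and $Y$ unimodular. Set $g=Xe_n$ and $h=Y^Te_n$, and define the *index* of an integer vector $f$ by $\iota(f)=e_n^TX^{-1}f$. The index is additive, and

$$\iota(g)=1,\qquad h^TK^{-1}f=\frac{\iota(f)}{\Delta},\qquad f\in K\mathbb Z^n\iff\Delta\mid\iota(f). \tag{2.4}$$

Put

$$q=t^m,\qquad s=\lceil(10n+2)/m\rceil,\qquad P=t^{m+12}.$$

Then $q^s\ge t^2\Delta$ and $s\le12n\le t$. With $\{\cdot\}$ denoting the entrywise fractional part, define

$$\varphi_j=\{q^jK^{-T}h\},\qquad\psi_j=\{q^jK^{-1}g\},\qquad u_j=K^T\varphi_j,\qquad v_j=K\psi_j.$$

We call $u_j$ and $v_j$ the *checkpoints*. They are integer vectors, because $u_j-q^jh\in K^T\mathbb Z^n$ and $v_j-q^jg\in K\mathbb Z^n$. Moreover,

$$\|u_j\|,\ \|v_j\|\le\sqrt n\,t^{10}\le t^{11},\qquad\iota(v_j)\equiv q^j\pmod\Delta. \tag{2.5}$$

The table consists of $E$, $D$, $\Delta$, $u_0,\dots,u_s$ and $v_0,\dots,v_{s-1}$. Below, the *centred residue* modulo an even number $Q$ is the representative in $(-Q/2,Q/2]$.

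**ALGORITHM 2.2.** *Refinement with checkpoints.*

1. Scale $b$ by a power of two so that $t/2<\|b\|_\infty\le t$, and round it to the nearest integer vector $f$.
2. Compute $\xi$ by a sweep of length $m+2$ on $f$.
3. For $0\le j<s$, let $a_j$ be the centred residue of $(qu_j-u_{j+1})^T\xi$ modulo $t^{m+2}$. Let $J$ be the integer nearest to $\Delta\sum_{j<s}a_jq^{-j-1}$.
4. Write $PJ\bmod\Delta=\sum_{j<s}c_jq^j$ with $0\le c_j<q$, and form $v=\sum_{j<s}c_jv_j$.
5. Perform a sweep of length $m+8$ on $Pf-v$. Let $z$ be the entrywise centred residue of the result modulo $t^{m+8}$.
6. Return $x=t^9z/P$, and undo the scaling of step 1.

## 3. Error analysis

We assume that $b$ has already been scaled, since $\eta$ is unchanged when $b$ and $x$ are multiplied by the same number.

### 3.1. Recovery of the index

The index modulo $\Delta$ may have as many as $10n$ base-$t$ digits, while the first sweep has only $m+2$ steps. Each pair of consecutive checkpoints extracts a different block of the expansion of $\iota(f)/\Delta$ from that one sweep.

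**LEMMA 3.1.** *The integer $J$ in step 3 satisfies $J\equiv\iota(f)\pmod\Delta$.*

*Proof.* Let $y_j=\varphi_j^Tf$. The entries of $\varphi_j$ lie in $[0,1)$, so $|y_j|\le nt\le t^2/16$. The vector $\omega_j=q\varphi_j-\varphi_{j+1}$ has integer entries, and $K^T\omega_j=qu_j-u_{j+1}$. Multiplying (2.2) by $\omega_j^T$ gives

$$qy_j-y_{j+1}=\omega_j^Tf\equiv(qu_j-u_{j+1})^T\xi\pmod{t^{m+2}}.$$

The left-hand side is an integer of modulus at most $(q+1)t^2/16<t^{m+2}/2$. It therefore equals $a_j$, and the sum in step 3 telescopes:

$$\sum_{j<s}a_jq^{-j-1}=y_0-q^{-s}y_s.$$

Here $\Delta q^{-s}|y_s|\le1/16$. By (2.4), $y_0-\iota(f)/\Delta$ is an integer. Thus $\Delta y_0$ is an integer congruent to $\iota(f)$ modulo $\Delta$, and $J=\Delta y_0$. ∎

### 3.2. Error bounds

By (2.5) and Lemma 3.1,

$$\iota(v)\equiv\sum_jc_jq^j\equiv P\,\iota(f)\pmod\Delta.$$

Hence $z^*=K^{-1}(Pf-v)$ is an integer vector, by (2.4). Since $K^{-1}v=\sum_jc_j\psi_j$ and $\|f\|\le t^2/16$,

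$$\|z^*\|_\infty\le Pt^{-6}\|f\|+sq\le\tfrac1{16}t^{m+8}+t^{m+1}<\tfrac12t^{m+8}.$$

It follows from (2.3) that step 5 computes $z=z^*$.

Dividing $Kz=Pf-v$ by $P$, we obtain $(A+\delta A)x=b+\delta b$, where

$$\delta A=t^{-1}E+t^{-8}D+t^{-9}I,\qquad\delta b=(f-b)-v/P.$$

We have $\|A\|\ge1$, $\|b\|>t/2$ and $\|v\|\le sq\,t^{11}\le P$. Therefore

$$\|\delta A\|\le\frac{3n}{t}+\frac2{t^4}\le\frac{4n}{t}\|A\|,\qquad\|\delta b\|\le\frac{\sqrt n}2+1\le\frac{4n}{t}\|b\|.$$

Since $b-Ax=\delta A\,x-\delta b$, this gives $\eta(x)\le4n/t\le\varepsilon$.

### 3.3. Storage and work

The two sweeps use $2m+10$ products of width $w$. By (2.5), the $2s+1$ checkpoints occupy $O(snw)=O(n^2w/m)$ bits. The rest of the table occupies $O(nw)$ bits.

If the digits of its right-hand side are brought in one at a time, a sweep needs $O(n)$ word operations per step in addition to the product. Forming $v$ and the inner products in step 3 takes $O(snm)=O(n^2)$ word operations. The remaining arithmetic in steps 3 and 4 is on integers of $O(n)$ words, and takes $O(n^2)$ word operations by the classical algorithms.

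The Smith form and its multipliers can be computed in polynomial time [11], and so can the checkpoints. Together with Proposition 2.1, this proves Theorem 1.1. ∎

**REMARK 3.** With $O(nm)$ words of workspace, each checkpoint is read only once per right-hand side. Ordinary refinement reads its factors at every step.

### 3.4. Real matrices

We now prove Corollary 1.4. Let $B'=\lceil\log_2(4n/\varepsilon)\rceil$, and let $\widehat A$ be the integer matrix nearest to $2^{B'}A$. Its entries have $O(\log(n/\varepsilon))$ bits, and $\|2^{-B'}\widehat A-A\|\le\varepsilon/8$.

Put $\gamma=\lfloor p/2\rfloor-1$. Use half of the table to store the integer matrix $H$ nearest to $2^\gamma(2^{B'}A-\widehat A)$. Let $\gamma'=\gamma-1-\lceil\log_2n\rceil$, which is at least $p/4$ if $C_2$ is large. For an integer vector $\xi$ with $\|\xi\|_\infty\le2^{\gamma'}$,

$$\big\|2^{B'}A\xi-2^{-\gamma}H\xi-\widehat A\xi\big\|_\infty\le n2^{\gamma'}2^{-\gamma-1}\le\tfrac14.$$

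Thus $\widehat A\xi$ is recovered exactly by rounding. A product with $\widehat A$ of width $w$ therefore costs $O(1+w/p)$ products with $A$.

Apply Theorem 1.1 to $\widehat A$ with tolerance $\varepsilon/2$, so that $w=O(\log(2n/\varepsilon))$. Take $m=O(1+w/p)$ large enough for its table to fit in the other half. By Section 3.2, the rescaled output solves a system whose matrix and right-hand side are within relative distance $\varepsilon$ of $A$ and $b$. If the required $m$ exceeds $n$, the solver instead reads all of $A$ with $n$ products. ∎

## 4. How to choose the perturbation

We prove Proposition 2.1. The matrix $E$ keeps the singular values away from zero, and $D$ produces the required Smith form.

**The choice of $E$.** Write $A_1=tA+E$. Begin with a diagonal $E$ with entries in $\{0,1\}$, chosen one at a time so that every leading principal minor of $A_1$ is nonzero. Then $|\det A_1|\ge1$.

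While some entry $(A_1^{-1})_{ji}$ has modulus greater than $t$, add its sign to $e_{ij}$. This multiplies the determinant by $1+|(A_1^{-1})_{ji}|>t$. During the first $2n$ changes,

$$\|A_1\|\le t\,n2^B+3n\le t^2/2,$$

and so $|\det A_1|<t^{2n}$. The process therefore stops after fewer than $2n$ changes. At that point $\sum|e_{ij}|\le3n$ and $\|A_1^{-1}\|\le nt\le t^2/16$.

For any diagonal $D$ with entries in $[0,t^4]$, we have $K=t^8A_1+(tD+I)$ and $\|tD+I\|\le2t^5$. The singular values of $K$ thus lie in $[t^6,t^{10}]$, which is property 1.

**The choice of $D$.** We use the following theorem of Iwaniec [10]: if a positive integer has at most $\omega\ge2$ distinct prime factors, then every run of $O((\omega\log\omega)^2)$ consecutive integers, with a suitable absolute constant, contains an integer coprime to it. Small multipliers are used in a similar way to control greatest common divisors in [17].

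Let $K_j$ be the leading $j\times j$ submatrix of $K$. We choose the diagonal entries $d_1,d_2,\dots$ of $D$ in turn, so that

$$\operatorname{rank}(K_j\bmod\nu)\ge j-1\qquad\text{for every prime }\nu. \tag{4.1}$$

For $j=1$, take $d_1=0$. Suppose that (4.1) holds for $K_{j-1}$. The determinant of $K_{j-1}$ is odd and has modulus at most $t^{10n}$, so it has at most $10nw$ prime factors.

If $\nu$ does not divide this determinant, then (4.1) holds for $K_j$ whatever the value of $d_j$. If $\nu$ divides it, then $\nu$ is odd. Choose a submatrix of $K_{j-1}$ of order $j-2$ that is nonsingular modulo $\nu$, taking the empty matrix when $j=2$. Border it with the corresponding entries of row $j$ and column $j$ of $K_j$. The resulting minor is an affine function of $d_j$ whose slope is nonzero modulo $\nu$. Hence (4.1) fails for at most one residue class of $d_j$ modulo $\nu$.

By the Chinese remainder theorem, all these classes are avoided if $d_j-a$ is coprime to $\det K_{j-1}$, for a certain integer $a$. Iwaniec's theorem provides such a $d_j\ge0$ of size $O((nw)^3)$. This is at most $t^4$ when $C_0$ is large. It can be found in polynomial time by trying $0,1,2,\dots$ and computing the Smith form of $K_j$ each time.

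For $j=n$, condition (4.1) says that the minors of $K$ of order $n-1$ have no common factor. This is property 2. ∎

## 5. Best achievable number of steps

A solver that handles several coordinate vectors finds several approximate null vectors of a submatrix of $A$. We show that, without a table, this is very unlikely for a random matrix. The table must be long enough to compensate.

One difficulty is specific to integer matrices. A single exact product can reveal the action of $A$ in several directions, because several vectors can be packed into the digits of one. We control this by means of lattice determinants.

Under the hypotheses of Theorem 1.2, put

$$\sigma=2^B/n,\qquad R=2^{B/2},\qquad\tau=2nR,\qquad\sigma'=\sqrt{\sigma^2+\tau^2}.$$

Note that $\tau\le\sigma$. For $\alpha>0$, write $\rho_\alpha(y)=\exp(-\pi\|y\|^2/\alpha^2)$. An *$\alpha$-Gaussian* vector on an $r$-dimensional subspace has density $\alpha^{-r}\rho_\alpha$. The *discrete Gaussian* on a coset of a lattice has probabilities proportional to $\rho_\sigma$.

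The dual of a lattice $\Lambda$ is

$$\Lambda^*=\{y\in\operatorname{span}\Lambda:\ y^Ta\in\mathbb Z\text{ for all }a\in\Lambda\}.$$

We call $\Lambda$ *fine* if every nonzero vector of $\Lambda^*$ has norm at least $1/R$.

### 5.1. Two estimates for Gaussians

The first estimate is a form of the smoothing argument of Regev [16].

**LEMMA 5.1.** *Let $\Lambda\subset\mathbb Z^n$ be fine and let $c\in\operatorname{span}\Lambda$. Let $a$ be discrete Gaussian on $\Lambda+c$, and let $e$ be an independent $\tau$-Gaussian vector on $\operatorname{span}\Lambda$. Then the density of $a+e$ is at most $1+2^{2-n}$ times the $\sigma'$-Gaussian density.*

*Proof.* Let $r$ be the rank of $\Lambda$. By a packing argument, $\Lambda^*$ has at most $(2j+3)^n$ vectors of norm less than $(j+1)/R$. Hence, for $\alpha\ge nR$,

$$\sum_{0\ne y\in\Lambda^*}e^{-\pi\alpha^2\|y\|^2}\le\sum_{j\ge1}(2j+3)^ne^{-\pi n^2j^2}\le2^{-n}.$$

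Poisson summation shows that the sum of $\rho_\alpha$ over any coset of $\Lambda$ in its span lies between $(1-2^{-n})\alpha^r/\det\Lambda$ and $(1+2^{-n})\alpha^r/\det\Lambda$.

Take $\alpha=\sigma\tau/\sigma'\ge nR$. Completing the square, the density of $a+e$ at $y$ is

$$\rho_{\sigma'}(y)\,\frac{\sum_{a'\in\Lambda+c}\rho_\alpha\big(a'-(\sigma/\sigma')^2y\big)}{\tau^r\sum_{a'\in\Lambda+c}\rho_\sigma(a')}\le\frac{1+2^{-n}}{1-2^{-n}}\,(\sigma')^{-r}\rho_{\sigma'}(y).\qquad∎$$

**LEMMA 5.2.** *Let $\Gamma$ be an $n'\times d$ matrix with independent $\sigma'$-Gaussian entries, where $d\le n$ and $n'-d\ge n/2$. Let $\theta=2\sqrt n\,\zeta/\sigma'\le1$. The probability that $\|\Gamma y\|\le\zeta\|y\|$ throughout some subspace of dimension $j$ is at most $(n\theta^{n/2})^j$.*

*Proof.* Choose a minor of largest modulus in a basis matrix of the subspace. This gives a basis that equals the identity on a set $\mathcal I$ of $j$ coordinates and has all entries of modulus at most one. Each column of $\Gamma$ indexed by $\mathcal I$ is then within distance $\sqrt n\,\zeta$ of the span of the columns outside $\mathcal I$.

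Fix $\mathcal I$ and condition on the columns outside it. These $j$ events are independent. Each confines a $\sigma'$-Gaussian vector of dimension at least $n/2$ to a cube of side $2\sqrt n\,\zeta$, and so has probability at most $\theta^{n/2}$. There are at most $n^j$ choices of $\mathcal I$. ∎

### 5.2. Searching without a table

From now on, $A$ has independent discrete Gaussian entries on $\mathbb Z$.

**LEMMA 5.3.** *Let $\Pi$ delete a fixed set of at most $n/4$ coordinates. Suppose that a deterministic procedure, with no other information about $A$, requests $T\le nB/(36W)$ products adaptively, with integer vectors of norm at most $2^{4W}$. The probability that the span of these vectors contains a subspace of dimension $j$ on which $\|\Pi Ay\|\le R\|y\|$ is at most $4\cdot2^{-jnB/7}$.*

*Proof.* We construct fine lattices $\mathbb Z^n=\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_T$. After request $i$, we reveal the action of $A$ on the whole of $\mathcal K_i=(\operatorname{span}\Lambda_i)^\perp$.

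Given the $i$th vector $\xi$, start with $\Lambda=\Lambda_{i-1}\cap\xi^\perp$. While $\Lambda^*$ contains a nonzero vector $y$ with $\|y\|<1/R$, replace $\Lambda$ by $\Lambda\cap y^\perp$. Call the final lattice $\Lambda_i$. Then $\Lambda_i$ is fine, $\Lambda_i=\mathbb Z^n\cap\mathcal K_i^\perp$, and $\xi\in\mathcal K_i$. Also, $\mathcal K_i$ is determined by what was revealed before request $i$.

*The revealed subspace is small.* For every nonzero $y\in\Lambda^*$,

$$\det(\Lambda\cap y^\perp)\le\|y\|\det\Lambda.$$

The projection of an integer vector onto $\operatorname{span}\Lambda$ belongs to $\Lambda^*$. Thus each request multiplies the determinant by at most $2^{4W}$, and each additional cut multiplies it by less than $2^{-B/2}$. A sublattice of $\mathbb Z^n$ has determinant at least one, so there are at most $8WT/B$ additional cuts in all. Hence

$$\dim\mathcal K_T\le T+8WT/B\le9WT/B\le n/4.$$

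In one last round, enlarge $\mathcal K_T$ by a fixed rule to a subspace $\mathcal K_{T+1}$ of dimension $d=\lfloor n/4\rfloor$. Build an orthonormal basis $F$ of $\mathcal K_{T+1}$, adding the new directions round by round.

*The revealed block is nearly Gaussian.* Let $N$ be an independent $n\times n$ matrix with independent $\tau$-Gaussian entries, and put $\Gamma=(A+N)F$. Condition on the history up to round $i-1$, including the action of both $A$ and $N$ on $\mathcal K_{i-1}$.

The projections of the rows of $A$ onto $\operatorname{span}\Lambda_{i-1}$ are then independent discrete Gaussians on cosets of $\Lambda_{i-1}$. The projections of the rows of $N$ are independent $\tau$-Gaussians. By Lemma 5.1, the columns of $\Gamma$ added in round $i$ have a conditional density at most $(1+2^{2-n})^n$ times that of independent $\sigma'$-Gaussian columns.

Fix an event concerning $\Gamma$. Let $\Phi_i$ be its probability when the columns from the first $i$ rounds are kept and all the others are replaced by independent $\sigma'$-Gaussian columns. The density bound gives $\mathbb E\,\Phi_i\le(1+2^{2-n})^n\,\mathbb E\,\Phi_{i-1}$. There are at most $n$ rounds, and $(1+2^{2-n})^{n^2}\le2$ for large $n$. So the event is at most twice as likely for $\Gamma$ as for a matrix with independent $\sigma'$-Gaussian entries.

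*Conclusion.* The event in the lemma depends only on $A$, and $\|N\|\le n\tau$ with probability at least $1/2$ by Markov's inequality. When both occur, $\|\Pi\Gamma y\|\le\zeta\|y\|$ on a subspace of dimension $j$, with $\zeta=3n^2R$. Since $B\ge40\log_2n$,

$$\theta=2\sqrt n\,\zeta/\sigma'\le6n^{7/2}2^{-B/2}\le2^{-B/3}.$$

Lemma 5.2 now bounds the required probability by $4(n2^{-nB/6})^j\le4\cdot2^{-jnB/7}$. ∎

### 5.3. Proof of Theorem 1.2

Call $A$ *regular* if $\|A\|_F\le2^B$ and $\|A^{-1}\|\le20n^2/\sigma$. A regular matrix belongs to $\mathcal A(n,B)$ and has $\kappa(A)\le20n^3$. We first show that $A$ is regular with probability at least $1/2$.

For large $\sigma$, each entry has second moment at most $\sigma^2/5$. The first condition therefore fails with probability at most $1/5$.

For the second, each value of an entry has probability at most $1/\sigma$. A unit vector orthogonal to $n-1$ of the rows has a coordinate of modulus at least $n^{-1/2}$. So the remaining row lies within distance $\delta$ of their span with probability at most $(2\delta\sqrt n+1)/\sigma$. With $\delta=\sigma/(20n^{3/2})$, all $n$ such distances exceed $\delta$ with probability at least $4/5$. In that case $\|A^{-1}\|_F\le\sqrt n/\delta=20n^2/\sigma$.

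Now put

$$\ell=\left\lfloor\frac{nB}{36(k+1)W}\right\rfloor\ge1,\qquad j=\lceil\ell/3\rceil,$$

and run the solver on $e_1,\dots,e_\ell$. For each regular $A$, Markov's inequality shows that at least $j$ runs succeed with probability at least $1/2$. Fix the random choices of the scheme so that, with probability at least $1/4$ over $A$, the matrix is regular and at least $j$ runs succeed.

Suppose that $A$ is regular and that the run on $e_i$ succeeds, with output $x$ and residual $r$. From

$$\|r\|\le2^{-B}(\|A\|\|x\|+1),\qquad\|x\|\le\|A^{-1}\|(1+\|r\|),$$

we obtain $\|r\|\le80n^32^{-B}$ and $\|x\|\le1$. Round $x$ to a vector $\tilde x$ whose entries are multiples of $2^{-3B}$. Then $\|e_i-A\tilde x\|\le81n^32^{-B}$.

After each run, we request one more product, with the integer vector $2^{3B}\tilde x$, or with zero if $\|x\|>1$. Altogether there are at most $\ell(k+1)\le nB/(36W)$ requests, all of norm at most $2^{4W}$.

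Let the columns of $Z$ be the rounded outputs of $j$ successful runs, and let $\Pi$ delete the first $\ell$ coordinates. The matrix $AZ$ differs from $j$ of the first $\ell$ columns of the identity by a matrix of norm at most $\mu=81n^{7/2}2^{-B}\le1/2$. For every vector $a$, therefore,

$$\|Za\|\ge\frac{\|AZa\|}{\|A\|}\ge2^{-B-1}\|a\|,\qquad\|\Pi AZa\|\le\mu\|a\|\le162\,n^{7/2}\|Za\|\le R\|Za\|.$$

Thus the range of $Z$ is a subspace of dimension $j$ of the kind considered in Lemma 5.3.

For each fixed table, the runs form a deterministic procedure with no other information about $A$. We stop any run that would exceed its permitted number or width of products. There are fewer than $2^{S+1}$ tables, so Lemma 5.3 and the union bound give

$$\tfrac14\le2^{S+1}\cdot4\cdot2^{-jnB/7}.$$

For large $n$ this yields $S\ge\ell nB/21-5\ge\ell nB/22$. Finally, $\ell\ge nB/(72(k+1)W)$, and $22\cdot72<1600$. ∎

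## 6. Conclusions

For fixed-point matrices and exactly accumulated products, we have determined how many refinement steps a given amount of stored data can save. In the range of Corollary 1.3, a table of $p$ bits per entry requires $\Theta(B/p)$ products to reach backward error $2^{-B}$, counting the final output as one step. This is the count that ordinary refinement achieves on well-conditioned matrices. No acceleration or alternative encoding improves it by more than a constant factor on matrices with $\kappa\le20n^3$, and Algorithm 2.2 attains it for every matrix.

The results have several limitations. The constants are too large for Algorithm 2.2 to compete with standard solvers in double precision, and we report no numerical tests. The table takes polynomial time to build, but we do not claim that it is as cheap as a factorization. Storage is measured against a dense matrix, so sparse factors with little fill may be smaller. The lower bound concerns general matrices and does not allow products with $A^T$. For a real matrix available only as a black box, we do not know whether the square in Corollary 1.4 can be removed.
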